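\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[sort,numbers]{natbib}

\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\m{\mathbf{m}}
\def\p{\mathbf{p}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\B{\mathcal{B}}
\def\cS{\mathcal{S}}

\newtheorem{ass}{Assumption}
\newtheorem{tho}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}
\title{A Short Proof of the Convergence of Momentum Methods\\ for Stochastic AUPRC Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper revisits MOAP and ADAP, the momentum and Adam-style methods of Wang, Yang, Zhang and Yang for maximizing the area under the precision-recall curve (AUPRC). Their main theorem states that, when $B$ of the $m$ positive examples are sampled per round, an $\epsilon$-stationary solution is found in $O(m/[B\epsilon^4])$ iterations. Existing analyses of such methods derive one error recursion for the ranking estimates and another for the momentum, and then couple both to a descent inequality. We give a one-page proof that treats the two estimators as a single vector. In a suitable norm, updating this vector contracts its error up to a term of second order in the step size, which is seen by expanding one square. The rest of the argument is deterministic. The proof relies on no outside lemma, has explicit constants, and repairs a step of the original proof that overlooks a dependence on the current mini-batch. It also gives the same complexity for MOAP-V1, which the original paper left open.
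\end{abstract}

\section{INTRODUCTION}

When positive examples are rare, classifiers are commonly judged by the area under the precision-recall curve (AUPRC). On a training set with $m$ positive examples, this area is estimated by the \emph{average precision}
\[
\text{AP}=\frac1m\sum_{i:\,y_i=1}\frac{\mathrm r^+(\x_i)}{\mathrm r(\x_i)},
\]
where $\mathrm r^+(\x_i)$ and $\mathrm r(\x_i)$ are the ranks of $\x_i$ within the positive class and within the whole set. After smoothing, each summand is a ratio of two sums over the data, so a mini-batch does not directly provide an unbiased gradient. \citet{qi} therefore keep running estimates $U_t$ of the smoothed ranks. \citet{moap} add a momentum vector $\m_t$ that estimates the gradient. Their main result (Theorems 3 and 4 of \citep{moap}) is that the methods MOAP-V2 and ADAP need $O(m/[B\epsilon^4])$ iterations with batches of $B$ positive examples.

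The original proof follows $U_t$ and $\m_t$ separately as they chase moving targets. It splits the momentum error into four terms, imports a variance recursion for $U_t$, sums the two recursions, substitutes one into the other, and inserts the outcome into an imported descent lemma. The later analyses that we know of also keep one recursion per estimator. We show that this division is unnecessary. Our contributions are as follows.

\begin{itemize}
\item We prove the main theorem of \citep{moap} from a single error, the distance between $(\m_t,U_t)$ and its exact value. The half of an iteration that updates the estimators has a fixed target and takes one expansion of a square. The half that updates the model is bounded along every sample path, so adaptive step sizes need no separate treatment. Table~\ref{tab:1} compares the analyses.
\item We account for the dependence of $U_{t+1}$ on the batch used in the gradient estimator. The original proof overlooks it, and \citet{sox} avoid it by changing the algorithm. Here it costs one triangle inequality.
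\item The proof uses only the mean and second moment of the increments of $U_t$. Hence it also covers MOAP-V1, improving the $O(m/\epsilon^5)$ bound of \citep{moap} for $B=1$ to $O(m/\epsilon^4)$. It covers decreasing step sizes as well, without a logarithmic loss.
\end{itemize}

\begin{table}[t]
\caption{Analyses giving an $O(1/\epsilon^4)$ rate with moving-average estimators. The second column counts the estimation errors that are given their own recursion.}\label{tab:1}
\vspace{0.2cm}
\centering\small
\begin{tabular}{lccc}
\toprule
Analysis & Error Recursions & $\nabla f$ Evaluated At & Adaptive Step Size\\
\midrule
MOAP-V1, MOAP-V2, ADAP (this work) & 1 & $U_{t+1}$ & Yes\\
\midrule
MOAP-V2, ADAP \citep[Theorems 3, 4]{moap} & 2 & $U_{t+1}$ & Yes\\
SOX \citep[Theorem 3]{sox} & 2 & $U_t$ & No\\
NASA \citep[Theorem 2]{nasa} & 2 & $U_t$ & No\\
\bottomrule
\end{tabular}
\end{table}

\section{RELATED WORK}

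\paragraph{AUPRC/AP Optimization.}
The compositional formulation is due to \citet{qi}. The algorithms studied here, and the complexity statement for MOAP-V2 and ADAP, are due to \citet{moap}. The closest later result concerns the SOX method of \citet{sox}. Like MOAP-V1, it refreshes only the sampled rows of $U_t$, but it forms the gradient from the old rows. It attains the same rate, with an additional speed-up in the inner batch size. Its proof combines three lemmas and cancels the error of the old rows against an extra negative term in one recursion. \citet{msvr} obtain faster rates with different, variance-reduced estimators.

\paragraph{Stochastic Compositional Optimization.}
Moving averages of the inner function were analyzed by \citet{scgd}. \citet{nasa} combined them with momentum and proved an $O(1/\epsilon^4)$ rate for a single inner function. Two ideas that we use appear in their work: viewing the method as a process on triples $(\w,\m,U)$, and separating the update of an estimator from the motion of its target. Their merit function omits the gradient error, which they bound by a second argument. Potentials that add squared estimation errors to the objective, as ours does, are also well known \citep{storm,msvr}. In \citep{msvr}, the change of the potential is assembled from separate recursions. Separate estimates are likewise used in the general theory of coupled stochastic approximation \citep{shen,huang} and in recent work on multilevel problems \citep{mml}. We replace them by one contraction, using the standard device of weighting the blocks of a triangular system.

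\paragraph{Adaptive Methods.}
\citet{guo} observed that, with a small averaging weight in the momentum, an Adam-style method can be analyzed from upper and lower bounds on its scaling factors alone. Like \citet{moap}, we use this observation.

\section{MAIN RESULTS}

\textbf{Notation.}
The training set is $\{(\x_j,y_j)\}_{j=1}^n$, and its positive examples are those with $j\le m$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The $i$-th row of $U\in\R^{m\times2}$, regarded as a vector, is $[U]_i$. The Euclidean projection onto $\Omega$ is $\Pi_\Omega$. For a batch size $1\le B\le m$, we put $\kappa=m/B$.

\paragraph{Preliminaries.}
Let $\ell(\w;\x_j,\x_i)$ be a smooth surrogate for the indicator that the model $\w\in\R^d$ scores $\x_j$ at least as high as $\x_i$. Define
\[
g(\w;\x_j,\x_i)=\ell(\w;\x_j,\x_i)\begin{bmatrix}\mathbb I(y_j=1)\\1\end{bmatrix},
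\qquad g_i(\w)=\sum_{j=1}^n g(\w;\x_j,\x_i),
\qquad f(\bu)=-\frac{u_1}{u_2}.
\]
Maximizing the smoothed AP amounts to minimizing
\[
F(\w)=\frac1m\sum_{i=1}^m f(g_i(\w)).
\]
Let $g(\w)\in\R^{m\times2}$ have rows $g_i(\w)$. In each round the algorithms use the unbiased estimators
\[
\tilde g_i(\w)=\frac{n}{|\cS_1|}\sum_{j\in\cS_1}g(\w;\x_j,\x_i),
\qquad
\nabla\tilde g_i(\w)=\frac{n}{|\cS_2|}\sum_{j\in\cS_2}\nabla g(\w;\x_j,\x_i).
\]
Here $\cS_1,\cS_2$ are uniform samples from $\{1,\dots,n\}$, drawn independently of the past and of the batch of positive examples. They need not be independent of each other. The assumptions are those of \citep{moap}, and are required for all $\w$, $i\le m$ and $j\le n$.

\begin{ass}\label{ass:1}
There are constants $C,M,C_\ell,L_\ell>0$ such that $\ell(\w;\x_i,\x_i)\ge C$, $0\le\ell(\w;\x_j,\x_i)\le M$, and $\ell(\cdot;\x_j,\x_i)$ is $C_\ell$-Lipschitz with an $L_\ell$-Lipschitz gradient.
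\end{ass}

\begin{ass}\label{ass:2}
There is a constant $\sigma>0$ such that $\|\nabla g(\w;\x_j,\x_i)\|\le\sigma$.
\end{ass}

\subsection{Momentum and Adaptive Methods: MOAP and ADAP}

\begin{algorithm}[t]
\caption{MOAP-V1, MOAP-V2 and ADAP \citep{moap}}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\eta>0$, $\beta_0,\beta_1\in(0,1]$, $B$
\STATE {\bf Initialize:} $\w_1\in\R^d$, $U_1\in\R^{m\times2}$, $\m_1\in\R^d$
\FOR{$t=1,\dots,T$}
\STATE Draw a uniform $B$-element subset $\B_t$ of $\{1,\dots,m\}$, and let $\omega_i=\kappa\,\mathbb I(i\in\B_t)$
\STATE MOAP-V2, ADAP: $[U_{t+1}]_i=\Pi_\Omega\big[(1-\beta_0)[U_t]_i+\beta_0\,\omega_i\,\tilde g_i(\w_t)\big]$ for all $i$\\
MOAP-V1: $[U_{t+1}]_i=\Pi_\Omega\big[(1-\beta_0)[U_t]_i+\beta_0\,\tilde g_i(\w_t)\big]$ for $i\in\B_t$, other rows unchanged
\STATE $\tilde\nabla_t=\frac1B\sum_{i\in\B_t}\nabla\tilde g_i(\w_t)^\top\nabla f([U_{t+1}]_i)$
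\STATE $\m_{t+1}=(1-\beta_1)\m_t+\beta_1\tilde\nabla_t$
\STATE $\w_{t+1}=\w_t-\eta H_t\m_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:1} lists the three methods. The projection is onto the box
\[
\Omega=[-K,mM]\times[C,nM],
\]
where $K\ge0$ is such that every entry in the first column of $U_1$ is at least $-K$. The set in \citep{moap} has no lower bound on $u_1$. The iterates are the same for both sets, since $\beta_0\le1$ and $\tilde g_i\ge0$ imply that the bound $u_1\ge-K$ is never violated.

MOAP takes $H_t=I$. ADAP takes $H_t=\mathrm{diag}\big(1/(\sqrt{\bv_{t+1}}+\delta)\big)$ with $\delta>0$ and one of the coordinate-wise rules
\begin{equation}\label{eq:rules}
\begin{aligned}
&\text{Adam:}&&\bv_{t+1}=\bv'_{t+1},
&\qquad&\text{AMSGrad:}&&\bv_{t+1}=\max(\bv_t,\bv'_{t+1}),\\
&\text{AdaGrad:}&&\bv_{t+1}=\tfrac1{t+1}\textstyle\sum_{k=1}^t\tilde\nabla_k^2,
&&\text{AdaBound:}&&\bv_{t+1}=\Pi_{[v_-,v_+]}[\bv'_{t+1}].
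\end{aligned}
\end{equation}
Here $\bv'_{t+1}=(1-\beta'_t)\bv'_t+\beta'_t\tilde\nabla_t^2$ with $\beta'_t\in[0,1]$, the vectors $\bv_1,\bv_1'$ are nonnegative, and $0<v_-<v_+$.

\subsection{One Convergence Bound for All Three Methods}

The assumptions provide the routine bounds collected in Lemma~\ref{lem:1} of Appendix~\ref{app:A}. The constants $G$, $C_g$ and $C_F$ bound the inner values, their Jacobians and the gradients. The constants $L_f$ and $L_F$ are the smoothness constants of $f$ and $F$. The diagonal of $H_t$ lies in $[c_l,c_u]$, with $c_l=c_u=1$ for MOAP. As in \citep{moap}, the $O(\cdot)$ notation hides these constants, which depend on the data set. Put
\[
\lambda=C_gL_f,\qquad R^2=C_F^2+\lambda^2G^2,\qquad L^2=L_F^2+\lambda^2C_g^2,\qquad \Delta=F(\w_1)-\inf F\le1 .
\]

\begin{tho}\label{thm:1}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\beta\in(0,1]$ and $0<\eta\le\beta/(9c_uL)$. Run MOAP-V2, or ADAP with any rule in \eqref{eq:rules}, with $\beta_0=\beta_1=\beta$. Alternatively, run MOAP-V1 with $\beta_0=\kappa\beta\le1$ and $\beta_1=\beta$. Then
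\begin{equation}\label{eq:main}
\E\left[\frac1T\sum_{t=1}^T\|\nabla F(\w_t)\|^2\right]
\le\frac{4\Delta}{c_l\eta T}+\frac{72c_uR^2}{c_l}\left(\frac1{\beta T}+\frac{4m\beta}{B}\right).
\end{equation}
In particular, for $\epsilon\in(0,1]$ the left-hand side is at most $\epsilon^2$ when
\[
\beta=\frac Bm\min\left\{1,\frac{c_l\epsilon^2}{576c_uR^2}\right\},\qquad
\eta=\frac{\beta}{9c_uL},\qquad
T=\left\lceil\frac{72c_u(L\Delta+2R^2)}{c_l\beta\epsilon^2}\right\rceil=O\left(\frac{m}{B\epsilon^4}\right).
\]
\end{tho}

\begin{Remark}
For MOAP-V2 and ADAP, this gives Theorems 3 and 4 of \citep{moap}. For MOAP-V1 with $B=m$, it gives their Theorem 1. For MOAP-V1 with $B=1$, it improves the complexity in their Theorem 2 from $O(m/\epsilon^5)$ to $O(m/\epsilon^4)$, by taking $\beta_1=\beta_0/m$ where their proof takes $\beta_1=\beta_0$. This answers the question in their last appendix for the unmodified algorithm. The same rate was already known for its close relative SOX \citep{sox}.
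\end{Remark}

\begin{Remark}
The special form of AP enters only through Lemma~\ref{lem:1}. The theorem therefore holds for every finite-sum two-level compositional problem that has unbiased inner estimators and satisfies those bounds. In that setting, $-1\le F\le0$ can be relaxed to $\Delta<\infty$.
\end{Remark}

\citet{moap} also announce an extension to decreasing step sizes. It follows from the same one-step inequality.

\begin{tho}\label{thm:2}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. In round $t$ of MOAP-V2 or ADAP, use $\beta_0=\beta_1=1/\sqrt{\kappa t}$ and $\eta=1/(9c_uL\sqrt{\kappa t})$. Then, for every $T\ge1$,
\[
\E\left[\frac1T\sum_{t=1}^T\|\nabla F(\w_t)\|^2\right]\le\frac{36c_u(L+18R^2)}{c_l}\sqrt{\frac{m}{BT}}.
\]
\end{tho}

\section{CONCLUSION AND FUTURE WORK}

We have derived the $O(m/[B\epsilon^4])$ complexity of MOAP and ADAP from one contraction estimate and one deterministic inequality. The argument shows that the rate does not depend on which of the two row updates is used, because after rescaling their increments have the same mean and obey the same second-moment bound. Like the original theorem, our bound does not improve with the inner batch size. It would be useful to recover the speed-up of \citep{sox} for MOAP-V1 by an equally short argument.

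\appendix

\section{NOTATIONS}\label{app:A}

The following lemma fixes the constants. It corresponds to Lemma 1 of \citep{moap}, and we prove it to keep the paper self-contained.

\begin{lemma}\label{lem:1}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, there are positive constants $G,C_g,L_f,L_F,C_F,c_l,c_u$, independent of $B,\beta_0,\beta_1,\eta$ and $T$, such that for all $\w$, $i$ and $t$:
\begin{itemize}
\item[(i)] $g_i(\w)\in\Omega$, $-1\le F(\w)\le0$, and $g_i(\w)$, $\tilde g_i(\w)$, $[U_t]_i$ have norm at most $G$;
\item[(ii)] $\nabla g_i(\w)$ and $\nabla\tilde g_i(\w)$ have norm at most $C_g$, $\nabla f$ is $L_f$-Lipschitz on $\Omega$, and $\nabla F$ is $L_F$-Lipschitz;
\item[(iii)] $\nabla F(\w)$, $\tilde\nabla_t$ and $\m_t$ have norm at most $C_F$;
\item[(iv)] the diagonal entries of $H_t$ lie in $[c_l,c_u]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first two claims follow by summing the bounds on $\ell$. We have $\|\tilde g_i\|\le\sqrt2\,nM$, and each row of $U_t$ either has its initial value or lies in the compact set $\Omega$.

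(ii) Take $C_g=n\sigma$. Let $C_f$ and $L_f$ be the maxima of $\|\nabla f\|$ and $\|\nabla^2f\|$ on the convex compact set $\Omega$, where $u_2\ge C>0$. Since $\nabla g_i$ is $\sqrt2\,nL_\ell$-Lipschitz, the chain rule gives $L_F=\sqrt2\,nL_\ell C_f+C_g^2L_f$.

(iii) Take $C_F=\max\{C_gC_f,\|\m_1\|\}$. The sampled rows of $U_{t+1}$ lie in $\Omega$, and $\m_{t+1}$ is a convex combination of $\m_t$ and $\tilde\nabla_t$.

(iv) For ADAP, the entries of $\bv_{t+1}$ lie in $[0,V]$, where $V=v_+$ for AdaBound and $V=\max\{C_F^2,\|\bv_1\|_\infty,\|\bv'_1\|_\infty\}$ otherwise. Take $c_l=1/(\sqrt V+\delta)$ and $c_u=1/\delta$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:1}}\label{app:B}

Collect the estimators in $\z_t=(\m_t,U_t)$ and their exact values in $Z(\w)=(\nabla F(\w),g(\w))$. In the Euclidean norm
\[
\|(\m,U)\|_*^2=\|\m\|^2+\frac{\lambda^2}{m}\sum_{i=1}^m\|[U]_i\|^2,
\]
both are bounded by $R$, and $Z$ is $L$-Lipschitz. Increasing $L$ preserves this and does not change \eqref{eq:main}, so we may assume $\beta=9c_uL\eta$. Define the error before and after the estimators are updated, and a potential:
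\[
e_t=\|\z_t-Z(\w_t)\|_*,\qquad s_t=\|\z_{t+1}-Z(\w_t)\|_*,\qquad \Phi_t=F(\w_t)+\frac{e_t^2}{2L}.
\]
Let $\E_t$ be the expectation given the first $t-1$ rounds. Functions written without an argument are evaluated at $\w_t$.

\paragraph{Updating the estimators.}
Before projection, row $i$ moves by $\beta\xi_i$, where $\xi_i=\omega_i\tilde g_i-[U_t]_i$ for MOAP-V2 and ADAP, and $\xi_i=\omega_i(\tilde g_i-[U_t]_i)$ for MOAP-V1. Since $\E_t\omega_i=1$, $\E_t\omega_i^2=\kappa\ge1$ and $g_i\in\Omega$, in both cases
\begin{equation}\label{eq:row}
\E_t\xi_i=g_i-[U_t]_i,\qquad \E_t\|\xi_i\|^2\le4\kappa G^2,\qquad \|[U_{t+1}]_i-g_i\|\le\|[U_t]_i-g_i+\beta\xi_i\|.
\end{equation}
Write $e_t^2=a^2+b^2$, where $a=\|\m_t-\nabla F\|\le2C_F$ and $b=\|(0,U_t-g)\|_*$. If $[U_{t+1}]_i$ is replaced by $g_i$ in the definition of $\tilde\nabla_t$, the result has conditional mean $\nabla F$. Hence
\begin{equation}\label{eq:bias}
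\|\E_t\tilde\nabla_t-\nabla F\|
\le\frac\lambda m\sum_{i=1}^m\E_t\Big[\omega_i\big(\|[U_t]_i-g_i\|+\beta\|\xi_i\|\big)\Big]
\le b+2\lambda G\kappa\beta,
\end{equation}
by \eqref{eq:row} and the Cauchy--Schwarz inequality. Let $\xi$ be the matrix with rows $\xi_i$. Expanding the square and using \eqref{eq:row} and \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:est}
\begin{aligned}
\E_t s_t^2&\le\E_t\big\|\z_t-Z(\w_t)+\beta(\tilde\nabla_t-\m_t,\ \xi)\big\|_*^2\\
&\le(1-2\beta)e_t^2+2\beta\langle\m_t-\nabla F,\ \E_t\tilde\nabla_t-\nabla F\rangle+4\kappa R^2\beta^2\\
&\le(1-\beta)e_t^2+8\kappa R^2\beta^2 .
\end{aligned}
\end{equation}
The last line uses $2ab\le e_t^2$ and $a\lambda G\le2C_F\lambda G\le R^2$.

\paragraph{Updating the model.}
This part holds on every sample path. Let $\p=\w_{t+1}-\w_t$ and $q=-\langle\m_{t+1},\p\rangle=\eta\,\m_{t+1}^\top H_t\m_{t+1}$. The bounds on $H_t$ and $\|\m_{t+1}-\nabla F\|\le s_t$ give
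\begin{equation}\label{eq:q}
\|\p\|^2\le\eta c_uq,\qquad q\ge\eta c_l\|\m_{t+1}\|^2\ge\frac{\eta c_l}2\|\nabla F\|^2-\eta c_us_t^2 .
\end{equation}
As $F$ is $L$-smooth and $Z$ is $L$-Lipschitz, we have $F(\w_{t+1})\le F(\w_t)-q+s_t\|\p\|+\frac L2\|\p\|^2$ and $e_{t+1}\le s_t+L\|\p\|$. Therefore
\[
\Phi_{t+1}\le F(\w_t)+\frac{s_t^2}{2L}-q+2s_t\|\p\|+L\|\p\|^2 .
\]
The first part of \eqref{eq:q} gives $2s_t\|\p\|\le q/4+4\eta c_us_t^2$ and $L\|\p\|^2\le q/4$. Apply the second part to the remaining $-q/2$, and use $\frac92\eta c_u=\beta/(2L)$:
\begin{equation}\label{eq:model}
\Phi_{t+1}\le F(\w_t)+\frac{1+\beta}{2L}\,s_t^2-\frac{\eta c_l}4\|\nabla F\|^2 .
\end{equation}

\paragraph{Summation.}
Insert \eqref{eq:est} into \eqref{eq:model}. Since $(1+\beta)(1-\beta)\le1$ and $1+\beta\le2$,
\begin{equation}\label{eq:step}
\frac{\eta c_l}4\|\nabla F(\w_t)\|^2\le\Phi_t-\E_t\Phi_{t+1}+\frac{8\kappa R^2\beta^2}{L}.
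\end{equation}
Take expectations and sum over $t$. With $\Phi_1-\Phi_{T+1}\le\Delta+2R^2/L$ and $1/(L\eta)=9c_u/\beta$, this is \eqref{eq:main}. For the parameters in the theorem, the two terms of \eqref{eq:main} containing $T$ add up to at most $\epsilon^2/2$, and the remaining term is at most $\epsilon^2/2$. \qed

\begin{Remark}
The proof uses only that the weights $\omega_i$ are nonnegative, sum to $m$, and satisfy $\E_t\omega_i=1$ and $\E_t\omega_i^2\le\kappa$. If MOAP-V2 or ADAP samples with replacement, let $\omega_i$ be $m/B$ times the multiplicity of $i$. Then $\E_t\omega_i^2=m/B+1-1/B$, so the argument applies with $2m/B$ in place of $\kappa$.
\end{Remark}

\section{PROOF OF THEOREM~\ref{thm:2}}

The relation $\beta=9c_uL\eta$ holds in every round, so \eqref{eq:step} holds with $\beta=1/\sqrt{\kappa t}$ and the same potential. Put $\phi_t=L(1+\E\Phi_t)$, which lies in $[0,L+2R^2]$. Dividing \eqref{eq:step} by $\eta c_l/4$ gives
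\[
\E\|\nabla F(\w_t)\|^2\le\frac{36c_u\sqrt\kappa}{c_l}\left(\sqrt t\,(\phi_t-\phi_{t+1})+\frac{8R^2}{\sqrt t}\right).
\]
Summation by parts yields
\[
\sum_{t=1}^T\sqrt t\,(\phi_t-\phi_{t+1})\le\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)\phi_t\le(L+2R^2)\sqrt T.
\]
Together with $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, this proves the theorem. \qed

\section{COMPARISON WITH THE ORIGINAL PROOF}

\paragraph{Comparison of proofs.}
Inequality \eqref{eq:est} replaces the four-term decomposition of the momentum error in \citep{moap}, the variance recursion (their Lemma 2), and the substitution of one summed recursion into the other. Because its target is fixed, it involves neither the motion of $\w_t$ nor any factor $1/\beta$, and the coupling between the estimators reduces to $2ab\le a^2+b^2$. The motion of $\w_t$ is charged once, in \eqref{eq:model}, which also does the work of their Lemmas 3 and 4. Their separate analysis of MOAP-V1, through the random times between visits to a row, is not needed.

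\paragraph{Dependence on the current batch.}
On taking the expectation over $\B_t$, the proof of Theorem 3 in \citep{moap} replaces
\[
\E_t\left[\frac1B\sum_{i\in\B_t}\|[U_{t+1}]_i-g_i\|^2\right]
\qquad\text{by}\qquad
\E_t\left[\frac1m\sum_{i=1}^m\|[U_{t+1}]_i-g_i\|^2\right].
\]
The second quantity need not bound the first, because $U_{t+1}$ depends on $\B_t$. For example, suppose that $U_t=g(\w_t)$, that $\tilde g_i=g_i$, and that no projection is active. Then $[U_{t+1}]_i-g_i=\beta(\omega_i-1)g_i$. The two quantities equal $\frac{\beta^2}{m}\sum_i\|g_i\|^2$ multiplied by $(\kappa-1)^2$ and by $\kappa-1$, respectively, so the first is larger whenever $m>2B$. In our proof this dependence produces the term $2\lambda G\kappa\beta$ in \eqref{eq:bias}. It enters \eqref{eq:est} at order $\kappa\beta^2$, the same order as the sampling noise, so the theorem of \citep{moap} holds as stated.

\end{document}
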